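# The Radius of Convergence of the Sticky Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krawtchouk method shows that the sticky random walk fools symmetric functions by bounding a second moment: the $\chi^2$ divergence between the label counts of the walk and those of independent samples. Anand and Umans conjectured that the radius of convergence $0.27$ in their analysis of the $p$-state walk is not optimal. We show that, in terms of the second eigenvalue $\lambda$, the exact radius for this second moment is
$$\lambda_*=\frac{\sqrt{p-1}}{p+\sqrt{p-1}},$$
which exceeds $0.27$ only for $p\le6$. For $\lambda>\lambda_*$, the divergence of the number of zeros grows exponentially in the walk length $n$. For $\lambda\le\lambda_*$ and $n\ge2$, it is $\Theta(\lambda^2\min\{n^{1/4},(1-3\lambda)^{-1/2}\})$ with absolute constants. The upper bound holds for the visits of a stationary walk on any $\lambda$-expander to any set of density $1/p$.

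The same radius governs the full histogram of $k$ labels whose smallest frequency is $1/p$. For $\lambda\le(1-\varepsilon)\lambda_*$ and $n\ge2$, its worst-case divergence is $\Theta_\varepsilon(k\lambda^2)$. For every Rényi order $1<\alpha<\infty$, the radius is the square of the optimal $(2,2\alpha)$-hypercontractivity constant of the label distribution.

## 1. Introduction

An expander is a graph whose random walk mixes quickly: all nontrivial eigenvalues of the walk have modulus at most some $\lambda<1$. Walks on expanders replace independent samples in error reduction, in sampling, and in Ta-Shma's construction of balanced codes [TS17]. These applications raise the question of which tests can distinguish the labels along a walk from independent labels.

Guruswami and Kumar [GK21] studied symmetric tests on the two-state sticky walk, which repeats its state with probability $\lambda$ and otherwise resamples it. Let $P$ and $Q$ be the laws of the label counts under the walk and under independence, and let $q=P/Q$. They expanded $q$ in Krawtchouk polynomials and showed that
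$$\chi^2:=\mathbb E_Q(q-1)^2=O(\lambda^2)\qquad\text{for }\lambda<0.16.$$
This bounds the total variation distance by $O(\lambda)$. Total variation bounds for general expanders followed in [CPT21, CMP+22, GV22], and a Berry–Esseen refinement in [Gol23].

The second moment gives more than total variation does. The number $\sqrt{\chi^2}$ is the best constant $C$ for which $|\mathbb E_Ph-\mathbb E_Qh|\le C\|h\|_{L^2(Q)}$ holds for all symmetric $h$. It therefore controls rare events and unbounded statistics. The strongest such result that we know for general expanders and alphabets is the following.

*Second-moment bound (Jeronimo, Mittal and Roy [JMR25, Theorem 1.3]).* For a $\lambda$-expander with $k$ equally frequent labels and $\lambda<1/(16ek)$, one has $\sqrt{\chi^2}\le32ek\lambda$.

For abelian Cayley graphs, they improve the bound to $O(\sqrt k\,\lambda)$.

Anand and Umans [AU23] applied the Krawtchouk method to the number of zeros in the $p$-state sticky walk. Their proof asserts that $\chi^2=O(\lambda^2)$ for all $p$ and all $\lambda\le1/(1+e)\approx0.27$. In their Section 6 they conjecture that this radius of convergence is not optimal. We read this as a question about the second moment, because total variation has no such radius. Indeed, [GV22] bounds it by $O(\lambda)$ for one count of any frequency when $\lambda\le1/100$, and that bound is trivial for larger $\lambda$.

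We determine the radius, for the sticky walk and for the worst-case expander. If the rarest label has frequency $f$, it is
$$\lambda_*=\frac{\sqrt{f(1-f)}}{1+\sqrt{f(1-f)}}.$$

| $p=1/f$ | 2 | 3 | 4 | 5 | 6 | 7 | large $p$ |
|---|---|---|---|---|---|---|---|
| $\lambda_*$ | $1/3$ | 0.320 | 0.302 | $2/7$ | 0.271 | 0.259 | $\sim p^{-1/2}$ |

The radius can therefore be increased for $p\le6$. For $p\ge7$, the second-moment estimate asserted in [AU23] is false, although its total variation conclusion remains true.

Theorem 4.3 proves exponential growth beyond $\lambda_*$. Theorem 5.4 gives the exact order of $\chi^2$ for one count, up to and including $\lambda_*$. Theorem 6.3 treats the full histogram. For equally frequent labels, it extends the range in [JMR25] from order $1/k$ to the exact threshold, which is asymptotic to $k^{-1/2}$. It also gives the optimal bound $O_\varepsilon(k\lambda^2)$ for $\lambda\le(1-\varepsilon)\lambda_*$. Theorems 4.3 and 6.1 together locate the radius for every moment of $q$ of order $1<\alpha<\infty$.

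Several earlier ideas enter the proofs. The comparison of an expander's transfer operator with the sticky one comes from Hoeffding inequalities for Markov chains [LP04, FJS21]. The block expansion in Lemma 6.2 follows [TS17, CPT21]. Rényi divergences of entire trajectories, which generally grow with $n$, are studied in [EM23].

At the exponential scale, the link between hypercontractivity and large deviations is classical [DS89, Wu00]. Moreover, for $p\ge3$ equally frequent labels, the Potts activity $1+p\lambda_*/(1-\lambda_*)$ is the order–disorder point on random $4$-regular graphs, which [GŠVY16] analyze using matrix norms. These connections suggest the location of the threshold. Our main work is to remove all subexponential losses, uniformly over expanders, and to treat the threshold itself.

## 2. Preliminaries: Notation and Conventions

Fix $k\ge2$ positive frequencies $\mathbf f=(f_1,\dots,f_k)$ summing to one, with minimum $f=f_1$. Throughout, $0<\lambda<1$ and $n\ge2$. Put
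$$\sigma=\sqrt{f(1-f)},\qquad K=\sqrt{\frac{1-f}{f}},\qquad\kappa=K-\frac1K,\qquad\theta=\frac{\lambda}{1-\lambda}.$$
Then $\lambda\le\lambda_*$ is equivalent to $\theta\le\sigma$. Also $\lambda_*\le1/3$ and $\sigma K\le1$. For $\lambda\le1/3$, write
$$R=\min\{n^{1/4},(1-3\lambda)^{-1/2}\}.$$
The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal H$ be the complex space $L^2([k],\mathbf f)$. For $z\in\mathcal H$, write $z_0=\mathbb Ez$, and let $Z$ denote multiplication by $z$. On any probability space, let $J$ be the projection onto constants. Put $T_t=tI+(1-t)J$ and $T=T_{\sqrt\lambda}$.

**Definition 2.1 ($\lambda$-walk).** Let $(V,\pi)$ be a finite probability space with a labeling $V\to[k]$ of law $\mathbf f$. Let $G_1,\dots,G_{n-1}$ be Markov kernels preserving $\pi$, such that $E_i=G_i-J$ has norm at most $\lambda$ on $L^2(\pi)$. A *$\lambda$-walk* is the sequence of labels $s_1,\dots,s_n$ obtained by starting from $\pi$ and applying these kernels. The *sticky walk* is the case $V=[k]$ and $G_i=T_\lambda$.

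This includes walks on any sequence of regular $\lambda$-expanders on a common vertex set. Note that $E_iJ=JE_i=0$. We regard $\mathcal H$ as a subspace of $L^2(\pi)$.

**Definition 2.2 (Probability ratio).** Let $P$ be the law of the histogram $N=(N_1,\dots,N_k)$ of the walk, and let $Q$ be the multinomial law with parameters $n,\mathbf f$. Put $q=P/Q$ and $\chi^2=\|q-1\|_2^2$. Norms of $q$ are taken under $Q$.

The Rényi divergence of order $\alpha\in(1,\infty)$ is $\beta\log\|q\|_\alpha$, where $\beta=\alpha/(\alpha-1)$. Define
$$\lambda_\alpha=\frac{K^{1/\alpha}-K^{-1/\alpha}}{K^{2-1/\alpha}-K^{1/\alpha-2}},$$
with the limiting value $1/(2\alpha-1)$ when $K=1$. In particular, $\lambda_2=1/(1+K+K^{-1})=\lambda_*$.

We use the sharp hypercontractive inequality of Bonami, Latała–Oleszkiewicz and Wolff.

**Theorem 2.3 ([Wol07]; see also [OD14, Theorem 10.18]).** *The inequality $\|Tg\|_{2\alpha}\le\|g\|_2$ holds for all $g\in\mathcal H$ if and only if $\lambda\le\lambda_\alpha$.*

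The complex, real and nonnegative versions are equivalent, because $|Tg|\le T|g|$.

## 3. A Generating Function for the Probability Ratio

We begin with the Krawtchouk expansion. Fix a real orthonormal basis $1,\phi_1,\dots,\phi_{k-1}$ of $\mathcal H$. For $S=\{i_1<\dots<i_j\}\subseteq[n]$, define the tensor
$$A_S(a_1,\dots,a_j)=\mathbb E\prod_{t=1}^j\phi_{a_t}(s_{i_t}).$$
Let $\operatorname{Sym}$ average a tensor over all permutations of its indices. Tensors carry the Euclidean norm.

**Lemma 3.1 (Krawtchouk expansion).** *We have $\chi^2=\sum_{j=1}^nW_j$, where*
$$W_j=\binom nj^{-1}\Big\|\sum_{|S|=j}\operatorname{Sym}A_S\Big\|^2.$$

*Proof.* The tensors $A_S$ are the coefficients, in the product basis, of the density of $(s_1,\dots,s_n)$ with respect to $\mathbf f^{\otimes n}$. Averaging this density over coordinate permutations gives $q$. The average has coefficient tensor $\binom nj^{-1}\sum_{|S|=j}\operatorname{Sym}A_S$ on each of the $\binom nj$ sets of size $j$. Apply Parseval's identity. ∎

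Near the threshold we treat all levels together. Define
$$F(z)=\mathbb E\prod_{i=1}^nz(s_i)=\sum_NP(N)z^N=\mathbb E_\pi[ZG_1Z\cdots G_{n-1}Z1].\tag{1}$$
For independent labels this polynomial is $z_0^n$. Let $dz$ be the uniform probability measure on the unit sphere of $\mathcal H$. The next lemma is the standard integral formula for the Bombieri norm.

**Lemma 3.2.** *With $D=\binom{n+k-1}{k-1}$,*
$$1+\chi^2=D\int|F(z)|^2\,dz,\qquad\chi^2=D\int|F(z)-z_0^n|^2\,dz.$$

*Proof.* The vector $(\sqrt{f_b}\,z_b)_b$ is uniform on the unit sphere of $\mathbb C^k$. Hence distinct monomials are orthogonal, and
$$\int|z^N|^2\,dz=\frac{(k-1)!}{(n+k-1)!}\prod_b\frac{N_b!}{f_b^{N_b}}=\frac1{DQ(N)}.\qquad∎$$

Let $M=TZT$, and let $\rho(z)$ be its operator norm on $\mathcal H$.

**Lemma 3.3 (Transfer bound).** *The norm of $M$ on $L^2(\pi)$ is also $\rho(z)$, and $|F(z)|\le\rho(z)^n$. This bound holds for the last expression in (1) whenever $G_i=J+E_i$ with complex operators satisfying $E_iJ=JE_i=0$ and $\|E_i\|\le\lambda$.*

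*Proof.* Both $\mathcal H$ and $\mathcal H^\perp$ are invariant under $Z$ and $T$. On $\mathcal H^\perp$ we have $M=\lambda Z$, which has norm at most $\lambda\|z\|_\infty$. On $\mathcal H$, the identity $Z=T^{-1}MT^{-1}$ gives $\lambda\|z\|_\infty\le\rho(z)$. This proves the first claim.

Next, $G_i=TU_iT$, where $U_i=J+E_i/\lambda$ is a contraction. Therefore $F(z)=\mathbb E_\pi[MU_1M\cdots U_{n-1}M1]$, and the bound follows. ∎

**Lemma 3.4 (Strict contraction).** *If $\lambda=(1-\varepsilon)\lambda_\alpha$ with $0\le\varepsilon<1$, and $\|z\|_\beta=1$, then*
$$\rho(z)^2\le1-\varepsilon^2(1-|z_0|^2).$$

*Proof.* Let $M_0=T_{\sqrt{\lambda_\alpha}}ZT_{\sqrt{\lambda_\alpha}}$. Hölder's inequality with exponents $\beta,2\alpha,2\alpha$ and Theorem 2.3 give $\|M_0\|\le1$.

Put $L=T_{\sqrt{1-\varepsilon}}$. Then $M=LM_0L$, and $\|Ly\|^2=(1-\varepsilon)\|y\|^2+\varepsilon|\mathbb Ey|^2$ for every $y$. For a unit vector $g$, take $y=M_0Lg$. Then $\|y\|\le1$ and
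$$|\mathbb Ey|^2\le\|LM_0^*1\|^2\le1-\varepsilon+\varepsilon|z_0|^2.$$
Thus $\|Mg\|^2\le1-\varepsilon+\varepsilon(1-\varepsilon+\varepsilon|z_0|^2)$, which is the claimed bound. ∎

## 4. Lower Bounds for the Sticky Random Walk

**Lemma 4.1.** *The sticky walk satisfies $\chi^2\ge(k-1)\lambda^2$.*

*Proof.* The tensor $A_{\{i,i'\}}$ is $\lambda^{|i-i'|}$ times the identity matrix of size $k-1$. Keeping only adjacent pairs gives
$$W_2\ge\frac{(k-1)(n-1)^2\lambda^2}{\binom n2}\ge(k-1)\lambda^2.\qquad∎$$

**Lemma 4.2.** *For $k=2$ and $\lambda\le1/3$, the sticky walk satisfies $\chi^2\ge c\lambda^2R$, with $c$ absolute.*

*Proof.* By Lemma 4.1 we may assume $R\ge2$. Take $\phi_1=(K,-1/K)$. In the basis $(1,\phi_1)$, multiplication by $\phi_1$ and the kernel $T_\lambda$ have the nonnegative matrices
$$\begin{pmatrix}0&1\\1&\kappa\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&\lambda\end{pmatrix}.$$
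Let $|S|=2m$, $d_t=i_{2t}-i_{2t-1}$ and $d=\sum_td_t$. Replacing $\kappa$ by zero shows that $A_S\ge\lambda^d$. There are $\binom{(n-d)_+}{m}$ sets with given $d_1,\dots,d_m$. Consequently
$$\sum_{|S|=2m}A_S\ge\theta^m\,\mathbb E\binom{(n-d)_+}{m},$$
where the $d_t$ are now independent geometric variables of mean $1/(1-\lambda)\le3/2$. By Markov's inequality, $d\le3m$ with probability at least $1/2$.

Let $1\le m\le R^2/4$. Since $m\le\sqrt n/4$,
$$W_{2m}\ge\frac{\theta^{2m}}4\binom{2m}m\Big(1-\frac{4m}n\Big)^{2m}\ge\frac{(2\theta)^{2m}}{16\sqrt m}.$$
Also $1-2\theta\le\frac32(1-3\lambda)$, so $(2\theta)^{2m}\ge1-3m(1-3\lambda)\ge1/4$. Summing over $m$ gives $\chi^2\ge cR$. ∎

**Theorem 4.3 (Beyond the radius).** *Fix $\mathbf f$, $1<\alpha<\infty$ and $\lambda>\lambda_\alpha$. There are $c>0$ and $\gamma>1$ such that the sticky walk satisfies $\|q\|_\alpha\ge c\gamma^n$ for all $n$. In particular, $\chi^2$ grows exponentially when $\lambda>\lambda_*$.*

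*Proof.* By Theorem 2.3, there is a unit vector $g\ge0$ for which $h=Tg$ has $\|h\|_{2\alpha}>1$. Put $r=(h/\|h\|_{2\alpha})^{2\alpha-2}$. Then $r>0$ and $\|r\|_\beta=1$.

For $z=r$, the operator $M$ is positive semidefinite and has positive entries. Moreover,
$$\langle g,Mg\rangle=\mathbb E[rh^2]=\|h\|_{2\alpha}^2>1.$$
Its top eigenvalue $\gamma$ therefore exceeds one, and has a positive eigenvector by Perron–Frobenius. For the sticky walk, it follows that $F(r)=\langle1,M^n1\rangle\ge c\gamma^n$. On the other hand, Hölder's inequality gives
$$F(r)=\mathbb E_Q[q\,r^N]\le\|q\|_\alpha\|r\|_\beta^n=\|q\|_\alpha.\qquad∎$$

The next section matches these bounds for one count on every expander.

## 5. Upper Bounds for a Single Count

In this section $k=2$, $\lambda\le\lambda_*$, and all constants are absolute. Up to a global phase, a unit vector of $\mathcal H$ has the form
$$z_1=\sqrt{\mu/f},\qquad z_2=\sqrt{(1-\mu)/(1-f)}\,e^{i\vartheta}.$$
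Under $dz$, the variables $\mu\in[0,1]$ and $\vartheta\in[-\pi,\pi]$ are independent and uniform. Put
$$w=\sqrt{\mu(1-\mu)}\,e^{i\vartheta},\qquad y=\mu-f,\qquad\eta=1-2f,\qquad\delta=1-\theta^2/\sigma^2\in[0,1].$$
Expanding $|z_0|^2$ gives
$$u:=1-|z_0|^2=|w-\sigma|^2+y^2.$$
Define
$$\Lambda=|w-\sigma|^2+\delta y^2\le u.$$
We will use two elementary relations:
$$|y|\,|\eta-y|=\big||w|^2-\sigma^2\big|\le|w-\sigma|,\tag{2}$$
$$\eta^2+\delta\ge\eta^2+4\sigma^2\delta=1-4\theta^2\ge1-3\lambda.\tag{3}$$

**Lemma 5.1 (Determinant identity).** *On $\mathcal H$, we have $\det(I-M^*M)=(1-\lambda)^2\Lambda$. Consequently $\rho(z)\le e^{-\Lambda/5}$.*

*Proof.* We have $\det M=\lambda z_1z_2$ and
$$\operatorname{tr}M^*M=\operatorname{tr}(Z^*T_\lambda ZT_\lambda)=\lambda^2(|z_1|^2+|z_2|^2)+2\lambda(1-\lambda)+(1-\lambda)^2|z_0|^2.$$
Therefore
$$\det(I-M^*M)=(1-\lambda)^2u+\lambda^2(1-|z_1|^2)(1-|z_2|^2)=(1-\lambda)^2u-\frac{\lambda^2y^2}{\sigma^2}.$$
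This equals $(1-\lambda)^2\Lambda$. Both singular values of $M$ are at most one by Lemma 3.4. Hence $1-\rho(z)^2\ge(1-\lambda)^2\Lambda\ge4\Lambda/9$. ∎

**Lemma 5.2.** *We have $(n+1)\int e^{-n\Lambda/5}\,dz\le CR$.*

*Proof.* We claim that, under $dz$ and for all $t>0$,
$$\Pr[\Lambda\le t]\le Ct\min\{t^{-1/4},(1-3\lambda)^{-1/2}\}.\tag{4}$$
It suffices to consider $t\le10^{-4}$. The event implies $|w-\sigma|\le\sqrt t$.

If $f\le1/3$, this disc lies in $\{|w|\le0.49\}$. The planar density of $w$ is $\frac2\pi(1-4|w|^2)^{-1/2}$, which is bounded there. The probability is thus at most $Ct$.

If $f>1/3$, then $\sigma>0.47$, so the event forces $|\vartheta|\le C\sqrt t$. By (2), $y$ lies within $\min\{t^{1/4},2\sqrt t/\eta\}$ of $\{0,\eta\}$. Also $\delta y^2\le t$. By (3), the admissible values of $y$ have measure at most $C\min\{t^{1/4},\sqrt{t/(1-3\lambda)}\}$. This proves (4).

The integral equals $\int_0^\infty e^{-s}\Pr[\Lambda\le5s/n]\,ds$, which by (4) is at most $CR/n$. ∎

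It remains to extract a factor of $\lambda$, uniformly as $f\to0$.

**Lemma 5.3.** *Every $\lambda$-walk satisfies $|F(z)-z_0^n|\le C\lambda e^{-n\Lambda/10}$ for all unit $z$.*

*Proof.* Put $\bar\rho=e^{-\Lambda/5}$ and $x=z-z_0$. Then $\|x\|^2=u$ and $|z_0|\le e^{-0.3u}\bar\rho$. If $\lambda\ge1/4$, the bound $|F(z)-z_0^n|\le2\bar\rho^{\,n}$ suffices. Assume $\lambda<1/4$.

*Case 1: $u>1/100$.* Expand each $G_i$ in (1) as $J+E_i$. The term with no $E_i$ is $z_0^n$. Group the other terms by the first and last indices $i\le i'$ at which $E$ is chosen, and put $s=n-2-(i'-i)$. The group sums to
$$z_0^s\,\mathbb E_\pi[x\,E_iZG_{i+1}\cdots G_{i'-1}ZE_{i'}x],$$
where the expectation means $\mathbb E_\pi[xE_ix]$ if $i=i'$.

Write $E_i=T(E_i/\lambda)T$ and argue as in Lemma 3.3. The expectation has modulus at most $\|Tx\|^2\bar\rho^{\,i'-i}=\lambda u\bar\rho^{\,n-2-s}$. Each $s$ arises from $s+1$ pairs $(i,i')$, so
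$$|F(z)-z_0^n|\le\lambda\bar\rho^{\,n-2}\sum_{s\ge0}(s+1)e^{-0.003s}\le C\lambda\bar\rho^{\,n}.$$

*Case 2: $u\le1/100$.* We first check that $u\le26\Lambda$. This is clear if $\delta\ge1/8$. Otherwise (3) gives $\eta>1/3$. Since $|y|\le1/10$, relation (2) then gives $|y|\le5|w-\sigma|$, as needed.

Let $h_1=z$ and $h_{t+1}=ZG_{n-t}h_t$. Write $h_t=a_t+v_t$ with $a_t=\mathbb Eh_t$. Then $a_n=F(z)$, and $|a_t|\le\bar\rho^{\,t}$ by Lemma 3.3. We also have
$$\lambda\|z\|_\infty\le\lambda+\lambda K\sqrt u\le0.35\le\bar\rho/2.$$
From $h_{t+1}=a_tz+ZE_{n-t}v_t$ we obtain
$$\|v_{t+1}\|\le\sqrt u\,\bar\rho^{\,t}+\tfrac12\bar\rho\,\|v_t\|,\qquad|a_{t+1}-z_0a_t|\le\lambda\sqrt u\,\|v_t\|.$$
Induction gives $\|v_t\|\le2\sqrt u\,\bar\rho^{\,t-1}$. Telescoping the second inequality yields
$$|F(z)-z_0^n|\le2n\lambda u\bar\rho^{\,n-2}\le C\lambda\,n\Lambda\,e^{-n\Lambda/5}\le C\lambda e^{-n\Lambda/10}.\qquad∎$$

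**Theorem 5.4 (One count).** *There are absolute constants $c,C>0$ with the following property. For $k=2$, any $f\in(0,1/2]$, $n\ge2$ and $\lambda\le\lambda_*$, every $\lambda$-walk satisfies*
$$\chi^2\le C\lambda^2\min\{n^{1/4},(1-3\lambda)^{-1/2}\}.$$
*The sticky walk satisfies the reverse inequality with $c$ in place of $C$.*

*Proof.* Combine Lemmas 3.2, 5.3 and 5.2 for the upper bound. The lower bound is Lemma 4.2. ∎

## 6. Upper Bounds for the Full Histogram

We now allow any $k\ge2$, beginning with moments of arbitrary order.

**Theorem 6.1 (All Rényi orders).** *Let $1<\alpha<\infty$, $0<\varepsilon<1$ and $f_0>0$. If $f\ge f_0$ and $\lambda\le(1-\varepsilon)\lambda_\alpha$, then every $\lambda$-walk satisfies*
$$\|q-1\|_\alpha\le C(\alpha,\varepsilon,f_0)\,\lambda.$$

*Proof.* Constants in this proof depend only on $\alpha,\varepsilon,f_0$. Note that $k\le1/f_0$.

Put $\lambda'=(1-\varepsilon)\lambda_\alpha$. For complex $\omega$ with $|\omega|\le\lambda'$, replace each $E_i$ in (1) by $\omega E_i/\lambda$. Call the resulting polynomial $F_\omega$ and its coefficients $P_\omega(N)$. Then $P_0=Q$ and $P_\lambda=P$. Lemmas 3.3 and 3.4, applied with $\lambda'$, give
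$$|F_\omega(z)|\le\exp\big(-\tfrac12\varepsilon^2n(1-|z_0|^2)\big)\qquad\text{when }\|z\|_\beta=1.\tag{5}$$

Fix a histogram $N$. Put $\mu=N/n$, $r_b=(\mu_b/f_b)^{1/\beta}$ and $H=\sum_b\mu_b\log(\mu_b/f_b)$. Then $\|r\|_\beta=1$ and $r^N=e^{nH/\beta}$, with the convention $0^0=1$. For $z_b=r_be^{i\vartheta_b}$,
$$1-|z_0|^2=1-(\mathbb Er)^2+\sum_{a,b}f_af_br_ar_b\big(1-\cos(\vartheta_a-\vartheta_b)\big).$$
Strong concavity of $t^{1/\beta}$ on $[0,1/f_0]$ gives $1-(\mathbb Er)^2\ge c|\mu-\mathbf f|^2$, in the Euclidean norm.

By Fourier inversion, $|P_\omega(N)|r^N$ is at most the average of $|F_\omega(z)|$ over the phases. Hence (5) implies
$$|P_\omega(N)|\le Cn^{-(k-1)/2}\exp\big(-nH/\beta-cn|\mu-\mathbf f|^2\big).$$
Indeed, if $|\mu-\mathbf f|\le f_0/2$, then all $r_b\ge1/2$, and each of the $k-1$ relative phases contributes a factor $C/\sqrt n$. Otherwise the polynomial factor is obtained by decreasing $c$.

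Stirling's formula gives $Q(N)\ge cn^{-(k-1)/2}e^{-nH}$ for every $N$. Since $\alpha/\beta=\alpha-1$, the terms involving $H$ cancel:
$$\sum_N\frac{|P_\omega(N)|^\alpha}{Q(N)^{\alpha-1}}\le Cn^{-(k-1)/2}\sum_Ne^{-c|N-n\mathbf f|^2/n}\le C.$$

The $L^\alpha(Q)$-valued polynomial $\omega\mapsto P_\omega/Q-1$ is therefore bounded by $C$ on $|\omega|\le\lambda'$, and it vanishes at zero. Apply the Schwarz lemma after composing with each linear functional of norm one. This gives $\|q-1\|_\alpha\le C\lambda/\lambda'$. Finally, $\lambda'$ is bounded below for $f\in[f_0,1/2]$. ∎

For $\alpha=2$, the dependence on $f_0$ can be removed.

**Lemma 6.2.** *Suppose that $\theta K<1$ and that $t=2\theta/(1-\theta K)$ satisfies $2t^2<1$. Then every $\lambda$-walk has*
$$\chi^2\le(1-2t^2)^{-(k-1)}-1.$$

*Proof.* The kernel between times at distance $d$ is $J+E'$, with $\|E'\|\le\lambda^d$. Expand $A_S$ in this way at every gap of $S$. Each $J$ splits the expression into a tensor product, and a block containing one point vanishes. Thus $A_S$ is a sum of tensors $B_1\otimes\dots\otimes B_m$, one for each division of $S$ into consecutive blocks of size at least two.

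A block of size $\ell$, with gaps $d_1,\dots,d_{\ell-1}$, has tensor
$$B(a_1,\dots,a_\ell)=\mathbb E_\pi[\phi_{a_1}E'_1\phi_{a_2}\cdots E'_{\ell-1}\phi_{a_\ell}],$$
where each operator acts on everything to its right. View $B$ as a matrix whose columns are indexed by $a_\ell$. Since $\sum_a\phi_a(b)^2=1/f_b-1$, we have $\sum_a\|\phi_av\|^2\le K^2\|v\|^2$ for all $v$. Apply this at each interior index, and Bessel's inequality at the first. The result is
$$\|B\|_{\rm op}\le\lambda^{d_1+\dots+d_{\ell-1}}K^{\ell-2}.$$

Symmetrizing only the $m$ column indices multiplies $B_1\otimes\dots\otimes B_m$ on the right by an orthogonal projection of rank $D_m=\binom{m+k-2}m$. Further symmetrization cannot increase the Euclidean norm. Therefore
$$\|\operatorname{Sym}(B_1\otimes\dots\otimes B_m)\|\le\sqrt{D_m}\prod_i\|B_i\|_{\rm op}.$$

Fix the block sizes, with sum $j$, and all gaps inside the blocks. There are at most $\binom{n-j+m}m$ ways to place the blocks in $[n]$. Since $2m\le j$,
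$$\binom{n-j+m}m^2\le\binom{2m}m\binom{n-j+2m}{n-j}\le4^m\binom nj.$$
Now sum over gaps and block sizes in Lemma 3.1:
$$\sqrt{\chi^2}\le\sum_j\sqrt{W_j}\le\sum_{m\ge1}2^m\sqrt{D_m}\Big(\sum_{\ell\ge2}\theta^{\ell-1}K^{\ell-2}\Big)^m=\sum_{m\ge1}t^m\sqrt{D_m}.$$
Cauchy–Schwarz with weights $2^{-m}$ bounds the square of this sum by $\sum_{m\ge1}(2t^2)^mD_m=(1-2t^2)^{-(k-1)}-1$. ∎

**Theorem 6.3 (The histogram).**

1. *Let $0<\varepsilon<1$. For all $k$, $\mathbf f$, $n\ge2$ and $\lambda\le(1-\varepsilon)\lambda_*$, every $\lambda$-walk satisfies $\chi^2\le C_\varepsilon k\lambda^2$, where $C_\varepsilon$ depends only on $\varepsilon$. The sticky walk satisfies $\chi^2\ge(k-1)\lambda^2$.*
2. *If $k\ge3$ and $\lambda\le\lambda_*$, every $\lambda$-walk satisfies $\chi^2\le C(\mathbf f)$, uniformly in $n$.*

*Proof.* In part 1, $\theta\le(1-\varepsilon)\sigma$. Hence $\theta K\le1-\varepsilon$ and $k\theta^2\le kf\le1$. If $\theta\le\varepsilon/4$, then Lemma 6.2 applies with $t\le2\theta/\varepsilon\le1/2$, and gives
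$$\chi^2\le e^{16k\theta^2/\varepsilon^2}-1\le C_\varepsilon k\lambda^2.$$
Otherwise $f\ge\theta^2>\varepsilon^2/16$, and Theorem 6.1 applies with $\alpha=2$ and $f_0=\varepsilon^2/16$. The lower bound is Lemma 4.1.

In part 2 we may take $\lambda=\lambda_*$. Lemma A.2 gives $\Pr[1-\rho(z)\le t]\le Ct^{k-1}$ under $dz$. Thus
$$\int\rho(z)^{2n}\,dz\le\int e^{-2n(1-\rho(z))}\,dz\le Cn^{-(k-1)}.$$
Lemmas 3.2 and 3.3 finish the proof. ∎

## 7. Proof Strengths and Limitations

The upper bounds use only stationarity and the spectral bound. They allow nonreversible kernels that change at each step. For one count, Theorem 5.4 is sharp up to absolute constants in all of $f$, $\lambda\le\lambda_*$ and $n$.

For $k\ge3$, our constant $C_\varepsilon$ diverges as $\varepsilon\to0$, and the endpoint bound depends on $\mathbf f$. We have not proved a bound $Ck\lambda^2$ with absolute $C$ on the whole interval $(0,\lambda_*]$. For $\alpha\ne2$, we locate the radius but do not decide what happens at $\lambda=\lambda_\alpha$. Finally, the lower bounds concern the sticky walk, and a particular expander may behave better.

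## 8. Reductions

We first translate the results to the statistic of [AU23].

**Corollary 8.1.** *Let $\chi^2$ be the divergence from $\mathrm{Bin}(n,1/p)$ of the number of zeros in the sticky walk on $p$ equally likely states, with second eigenvalue $\lambda$. Put $\lambda_*=\sqrt{p-1}/(p+\sqrt{p-1})$.*

1. *If $p\ge3$, $\lambda\le\lambda_*$ and $n\ge2$, then $\chi^2=\Theta(\lambda^2)$, with absolute constants.*
2. *If $p=2$, then $\chi^2$ is bounded in $n$ for $\lambda<1/3$, and is $\Theta(n^{1/4})$ for $\lambda=1/3$.*
3. *For every $p\ge2$ and $\lambda>\lambda_*$, $\chi^2$ grows exponentially in $n$.*

*Proof.* Merge the nonzero states. The merged process repeats its label with probability $\lambda$, and otherwise resamples it from $(1/p,1-1/p)$. It is therefore the two-label sticky walk with $f=1/p$. Apply Theorems 5.4 and 4.3, noting that $1\le R<6$ when $p\ge3$ and $\lambda\le\lambda_*$. ∎

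Our parameter is the one used in the computations of [AU23, Section 4]. Their formal definition instead has holding probability $1/p+(p-1)\lambda$, and hence eigenvalue $p\lambda$. In that normalization the radius is $\lambda_*/p\le1/6$.

The radii $\lambda_\alpha$ also determine how well expander walks preserve rare symmetric events.

**Corollary 8.2.** *Fix $\mathbf f$ and $1<\alpha<\infty$. If $\lambda\le(1-\varepsilon)\lambda_\alpha$ with $0<\varepsilon<1$, then every $\lambda$-walk and every set $A$ of histograms satisfy*
$$|P(A)-Q(A)|\le C(\alpha,\varepsilon,f)\,\lambda\,Q(A)^{1-1/\alpha}.$$
*If $\lambda>\lambda_\alpha$, there is $c>0$ such that, for all large $n$, the sticky walk has a histogram $N$ with $P(N)\ge e^{cn}Q(N)^{1-1/\alpha}$.*

*Proof.* The first claim follows from Theorem 6.1 and Hölder's inequality. For the second, the sum $\|q\|_\alpha^\alpha=\sum_N\big(P(N)/Q(N)^{1-1/\alpha}\big)^\alpha$ has polynomially many terms, and is exponentially large by Theorem 4.3. ∎

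## References

[AU23] E. Anand and C. Umans. Pseudorandomness of the sticky random walk. arXiv:2307.11104.

[Ban38] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.* 7, 1938.

[CMP+22] G. Cohen, D. Minzer, S. Peleg, A. Potechin and A. Ta-Shma. Expander random walks: the general case and limitations. ICALP 2022.

[CPT21] G. Cohen, N. Peri and A. Ta-Shma. Expander random walks: a Fourier-analytic approach. STOC 2021.

[DS89] J.-D. Deuschel and D. Stroock. *Large Deviations*. Academic Press, 1989.

[EM23] A. R. Esposito and M. Mondelli. Concentration without independence via information measures. arXiv:2303.07245.

[FJS21] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR* 22, 2021.

[GK21] V. Guruswami and V. Kumar. Pseudobinomiality of the sticky random walk. ITCS 2021.

[Gol23] L. Golowich. A new Berry–Esseen theorem for expander walks. STOC 2023.

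[GŠVY16] A. Galanis, D. Štefankovič, E. Vigoda and L. Yang. Ferromagnetic Potts model: refined #BIS-hardness and related results. *SIAM J. Comput.* 45, 2016.

[GV22] L. Golowich and S. Vadhan. Pseudorandomness of expander random walks for symmetric functions and permutation branching programs. CCC 2022.

[JMR25] F. G. Jeronimo, T. Mittal and S. Roy. Pseudorandomness of expander walks via Fourier analysis on groups. arXiv:2507.14445.

[LP04] C. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14, 2004.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[TS17] A. Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. STOC 2017.

[Wol07] P. Wolff. Hypercontractivity of simple random variables. *Studia Math.* 180, 2007.

[Wu00] L. Wu. Uniformly integrable operators and large deviations for Markov processes. *J. Funct. Anal.* 172, 2000.

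## Appendix A: Technical Lemmas

Here $k\ge3$ and $\lambda=\lambda_*$, so $\lambda<1/3$ and $\kappa>0$. Constants may depend on $\mathbf f$. We use Banach's theorem [Ban38]: the norm of a symmetric multilinear form on a real Hilbert space equals the supremum of its absolute value when all arguments are the same unit vector.

**Lemma A.1 (Stability at the endpoint).** *There are unit vectors $g_0,\dots,g_k\in\mathcal H$ such that every unit $g\in\mathcal H$ satisfies*
$$1-\|Tg\|_4^4\ge c\min_{b,\;|\zeta|=1}\|g-\zeta g_b\|^2.$$

*Proof.* Let $\psi_b=(\mathbf 1_b-f_b)/\sqrt{f_b(1-f_b)}$. For a real unit vector $\xi$ of mean zero, put $\gamma(\xi)=\max_b\langle\xi,\psi_b\rangle\in(0,1]$. Since $\xi(b)=\sqrt{1/f_b-1}\,\langle\xi,\psi_b\rangle$, we have $\xi\le K\gamma(\xi)$ pointwise. Hence
$$\kappa-\mathbb E\xi^3=\mathbb E\big[(K-\xi)(\xi+K^{-1})^2\big]\ge(K+K^{-1})(1-\gamma(\xi)),$$
so $\mathbb E\xi^3\le\kappa\gamma(\xi)$. Banach's theorem now gives
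$$|\mathbb E\xi_1\xi_2\xi_3|\le\kappa\|\xi_1\|\|\xi_2\|\|\xi_3\|\tag{6}$$
for all real functions of mean zero.

After changing its phase, write $g=x+y\phi$. Here $(x,y)=(\cos\omega,\sin\omega)$ with $\omega\in[0,\pi/2]$, and $\phi$ is a complex unit vector of mean zero. Applying (6) to the real and imaginary parts of $\phi$ gives $\||\phi|^2-1\|\le\kappa$. Thus $\mathbb E|\phi|^4\le1+\kappa^2$.

Write $\operatorname{Re}\phi=t\xi$, with $t\in[0,1]$ and $\xi$ as above. Choose $b$ attaining $\gamma=\gamma(\xi)$. Then
$$s:=\mathbb E[|\phi|^2\operatorname{Re}\phi]\le\kappa\big(t^3\gamma+t(1-t^2)\big).$$
It follows that
$$1-s/\kappa\ge(1-t)+t^3(1-\gamma)\ge\frac{1-t\gamma}3=\frac{\|\phi-\psi_b\|^2}6.\tag{7}$$

Expanding the fourth power gives
$$\|Tg\|_4^4\le x^4+6\lambda x^2y^2+4\lambda^{3/2}sxy^3+\lambda^2(1+\kappa^2)y^4.$$
Since $\kappa^2=\sigma^{-2}-4$ and $\theta=\sigma$, we have $\lambda^2\kappa^2=(1-3\lambda)(1+\lambda)$. Put $A=\sqrt{1-3\lambda}$ and $B=\sqrt{\lambda(1+\lambda)}$. Subtracting the last display from $(x^2+y^2)^2=1$ yields
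$$1-\|Tg\|_4^4\ge2y^2(Ax-By)^2+4\lambda^{3/2}xy^3(\kappa-s).\tag{8}$$

Both terms are nonnegative. The first is a positive multiple of $\sin^2\omega\,\sin^2(\omega-\omega_*)$, where $\omega_*=\arctan(A/B)\in(0,\pi/2)$. Set $g_0=1$ and $g_b=\cos\omega_*+\psi_b\sin\omega_*$.

For $\omega$ near zero, the right side of (8) is at least $c\omega^2\ge c\|g-g_0\|^2$. For $\omega$ near $\omega_*$, inequality (7) shows that it is at least
$$c\big(|\omega-\omega_*|^2+\|\phi-\psi_b\|^2\big)\ge c'\|g-g_b\|^2.$$
For all other $\omega$, it is bounded below by a positive constant. ∎

**Lemma A.2.** *Under $dz$, we have $\Pr[1-\rho(z)\le t]\le Ct^{k-1}$ for all $t>0$.*

*Proof.* We may assume $t<1$. Suppose that $z$ is a unit vector with $\rho(z)\ge1-t$. Choose unit vectors $g,g'$ such that $h=(Tg)(Tg')$ satisfies $\mathbb E[zh]=\rho(z)$. By Theorem 2.3,
$$1-t\le\|h\|_2\le\|Tg\|_4\|Tg'\|_4\le1,$$
and each of the two fourth norms is at most one. Both are therefore at least $1-t$, and $\|\bar z-h\|^2\le2t$.

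By Lemma A.1, $g$ and $g'$ are within $C\sqrt t$ of unimodular multiples of some $g_a$ and $g_b$. By Hölder's inequality and Theorem 2.3, $h$ is then within $C\sqrt t$ of a multiple of $(Tg_a)(Tg_b)$. Hence $z$ lies within $C\sqrt t$ of one of at most $(k+1)^2$ fixed complex lines.

The unit vectors within distance $\tau\le1$ of a given complex line have measure $\tau^{2(k-1)}$. A union bound finishes the proof. ∎
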